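\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CV}{\mathrm{CVLL}_c}
\newcommand{\mo}{m_{\mathrm{opt}}}
\newcommand{\sz}[1]{\langle #1\rangle}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Limit of the Local-to-Zero Cross-Validated Log Likelihood Criterion and of Its Minimizer in Kernel Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

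\begin{abstract}
The criterion $\CV$ chooses the truncation point of a kernel estimate of the spectral density at zero by cross-validating the Whittle likelihood on the lowest $n^c$ Fourier frequencies. Hsieh and Hurvich (2026) found the limiting expectation of one term in its expansion when $4/5<c<1$. In their model, with four moments, we find the limit of the whole random criterion and of its minimizer for every $0<c<1$. For $c>4/5$ the minimizer is asymptotically normal and exceeds the optimal truncation point by the factor $2^{1/5}$. Removing this factor gives an asymptotically optimal rule. For $c\le 4/5$ the scaled minimizer remains random in the limit. Thus no value of $c$ makes the uncorrected rule optimal. When the innovations have a bounded density, we also obtain the limiting expectation of the whole criterion for every $c$.
\end{abstract}

\newpage
This paper studies the bandwidth selected by $\CV$, the cross-validated log likelihood restricted to about $n^c$ Fourier frequencies next to zero. The criterion is meant for Heteroskedasticity and Autocorrelation Consistent (HAC) standard errors, where only the spectral density at zero matters. We show that its behavior changes at $c=4/5$. Below this value its expectation matches the mean squared error at zero, but its noise is of larger order than its expectation. Above this value the noise is negligible, but the criterion accounts for only half of the variance at zero. The second defect can be corrected by a known constant.

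We use the model of Hsieh and Hurvich (2026). Let
\[
X_t=\mu+\sum_{j\ge0}\beta_j\epsilon_{t-j},\qquad \sum_{j\ge0} j^{1/2}|\beta_j|<\infty ,
\]
where the $\epsilon_t$ are iid with $\E\epsilon_t=0$, $\E\epsilon_t^2=1$ and $\E\epsilon_t^4<\infty$. The autocovariances satisfy $\sum_r r^2|\gamma_r|<\infty$, and the spectral density $f$ is positive. Write $\omega_j=2\pi j/n$, $f_j=f(\omega_j)$ and $I_j=(2\pi n)^{-1}|\sum_{t=1}^nX_te^{-it\omega_j}|^2$. Frequency indices lie in $\Zn$, the integers modulo $n$. No statistic below uses $I_0$, so we may take $\mu=0$.

The lag window is Parzen's: $k(x)=1-6x^2+6|x|^3$ for $|x|\le1/2$, $k(x)=2(1-|x|)^3$ for $1/2\le|x|\le1$, and $k(x)=0$ otherwise. Its spectral window is $K(\omega)=\frac{3}{8\pi}\sinc^4(\omega/4)$, where $\sinc x=(\sin x)/x$. For a real truncation point $m\ge1$, the smoothing weights are
\begin{equation}\label{eq:w}
w_d=\frac{2\pi m}{n}\sum_{i\in\mathbb Z}K\{m(\omega_d+2\pi i)\}=\frac1n\sum_{|r|\le m}k(r/m)\cos r\omega_d ,
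\end{equation}
the two forms being equal by Poisson summation. The leave-one-out estimate is
\[
\hat f^j_j=\sum_{\ell\in\Zn\setminus\{0,j,-j\}}w_{j-\ell}I_\ell .
\]
For $j=0$ this is the periodogram average $\hat f_m(0)$, whose truncation point is to be chosen. Let $N\sim an^c$ be an integer, with $a>0$ and $0<c<1$. Define
\[
\CV(m)=\frac1N\sum_{j=1}^N\Big(\log\hat f_j^j+\frac{I_j}{\hat f^j_j}\Big),\qquad
L(m)=\CV(m)-\frac1N\sum_{j=1}^N\Big(\log f_j+\frac{I_j}{f_j}\Big),
\]
with the value $+\infty$ if some $\hat f^j_j$ vanishes. The two functions have the same minimizers.

The global criterion, which sums over all frequencies in $(0,\pi)$, is due to Beltr\~ao and Bloomfield (1987). Robinson (1991) proved that its minimizer is asymptotically optimal for the integrated error. Velasco (2000) localized the criterion with weights centered at a frequency of interest and related it to a locally weighted mean squared error. That link is the closest precedent for the first-order statement in Theorem~\ref{th:super}(i) below. Local cross-validation for probability densities appears in Hall and Schucany (1989).

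Xu and Hurvich (2026) introduced bands of order $n^c$ for HAC estimation and suggested $c=4/5$. For their least squares criterion based on the log periodogram, they conjectured that the selected truncation point is asymptotically optimal at zero whenever $1/5<c<1$. Hsieh and Hurvich (2026) raised the same question for $\CV$, and it is this version that we answer. Put
\[
\Delta_j=\frac{\hat f^j_j}{f_j}-1,\qquad e_j=\frac{I_j}{f_j}-1,\qquad \kappa=\int_{\mathbb R} k^2,\qquad b(\omega)=\frac{6f''(\omega)}{f(\omega)},\qquad b=b(0).
\]
Their theorem states that, for $N=n^c$, $4/5<c<1$ and $m=\tau n^{1/5}$ with $\tau$ fixed,
\begin{equation}\label{eq:HH}
\frac{n^{4/5}}{2N}\sum_{j=1}^N\E\Delta_j^2\to c_0(\tau)=\tfrac12(\kappa\tau+b^2\tau^{-4}).
\end{equation}
The left side is the expectation of the quadratic term in the Taylor expansion of $n^{4/5}L$. They left open the expectation of the other terms, the stochastic behavior of $L$, and the behavior of its minimizer.

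We begin with the expectation. Fix $0<u<v<\infty$ and let
\[
\vartheta(\tau)=\begin{cases}\kappa,&c<4/5,\\ \int_{\mathbb R} k^2(x)\sinc(4\pi a\tau x)\,dx,&c=4/5,\\ 0,&c>4/5.\end{cases}
\]

\begin{theorem}\label{th:mean}
Let $0<c<1$ and $m=\tau n^{1/5}$. The following hold uniformly in $\tau\in[u,v]$.
\begin{enumerate}
\item[(i)] $\frac12n^{4/5}\,\E\{\hat f_m(0)/f(0)-1\}^2\to c_0(\tau)+\frac12\tau\kappa$.
\item[(ii)] $\frac12 n^{4/5}N^{-1}\sum_{j=1}^N\E\Delta_j^2\to c_0(\tau)+\frac12\tau\vartheta(\tau)$.
\item[(iii)] If $\epsilon_t$ has a bounded density, then $n^{4/5}\,\E L(m)\to c_0(\tau)+\frac12\tau\vartheta(\tau)$.
\end{enumerate}
\end{theorem}

Part (ii) contains Eq.(\ref{eq:HH}). Part (iii) needs some extra condition: if $X_t=\epsilon_t$ has an atom, then $L=+\infty$ with positive probability. Part (i) is the classical doubling of the variance at frequency zero (Parzen, 1957; Andrews, 1991). We record it because Hsieh and Hurvich identify $c_0$ with the asymptotic mean squared error at zero, whereas the two are not proportional when $b\ne0$. In that case the error at zero and $c_0$ are minimized, respectively, at the truncation points
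\[
\mo=\tau_0n^{1/5},\quad \tau_0=(2b^2/\kappa)^{1/5},\qquad\text{and}\qquad m_*=2^{1/5}\mo .
\]

The next theorem concerns the criterion itself. The search range is $\mathcal M_n=[\underline m_n,\sqrt n\,]$, where $\underline m_n\to\infty$ and $\underline m_n=o(n^{1/5})$. Set
\[
\psi(x)=xk'(x)\{1-k(x)\},\qquad \sigma^2=\frac{8}{25\kappa^2}\int_{\mathbb R}\psi^2 .
\]

\begin{theorem}\label{th:super}
Let $4/5<c<1$ and $b\ne0$. Let $\hat m$ minimize $\CV$ over $\mathcal M_n$, and put $\tilde m=2^{-1/5}\hat m$.
\begin{enumerate}
\item[(i)] In probability,
\[
\sup_{m\in\mathcal M_n}\Big|\frac{2L(m)}{\kappa m/n+b^2m^{-4}}-1\Big|\to0,\qquad \frac{\hat m}{\mo}\to2^{1/5}.
\]
\item[(ii)] $\hat f_{\tilde m}(0)-\hat f_{\mo}(0)=o_p(n^{-2/5})$, and $n^{2/5}\{\hat f_{\tilde m}(0)/f(0)-1\}\Rightarrow\mathcal N(b\tau_0^{-2},2\kappa\tau_0)$.
\item[(iii)] There is a nonrandom $\bar m\sim m_*$, namely any minimizer over $\mathcal M_n$ of the function $\mathcal R$ in Eq.(\ref{eq:Q}), such that
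\[
(Nm_*/n)^{1/2}\log(\hat m/\bar m)\Rightarrow\mathcal N(0,\sigma^2).
\]
\item[(iv)] If also $\sum_r r^4|\gamma_r|<\infty$, then, with $\xi_n\Rightarrow\mathcal N(0,\sigma^2)$,
\[
\log\frac{\tilde m}{\mo}=\Big(\frac{n}{Nm_*}\Big)^{1/2}\xi_n+\Big\{\frac{4\pi^2b''(0)}{15\,b}+o(1)\Big\}\Big(\frac Nn\Big)^2 .
\]
\end{enumerate}
\end{theorem}

The variance $\sigma^2$ depends on neither $f$ nor the law of $\epsilon_t$. If $b''(0)\ne0$, the two terms in (iv) have orders $n^{2/5-c/2}$ and $n^{2c-2}$. The best exponent is then $c=24/25$, with relative error of order $n^{-2/25}$. By Theorem~\ref{th:mean}(i), omitting the correction multiplies the asymptotic mean squared error by $\frac9{10}2^{1/5}\approx1.034$.

For $c\le4/5$ no constant correction is possible. Let $U$ be a standard Brownian motion on $[0,\infty)$, and let $\mathcal Cg(s)=2\int_0^\infty g(x)\cos(2\pi sx)\,dx$ be the unitary cosine transform. Define
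\[
Y_\tau(x)=b\tau^{-2}+2\int_0^\infty k(s/\tau)\cos(2\pi sx)\,dU(s),\qquad W(x)=\int_0^\infty\mathcal C\one_{[0,x]}(s)\,dU(s).
\]
Then $W$ is also a standard Brownian motion. We define $Y$ pathwise by integration by parts, which makes it entire in $x$. With $\int Y_\tau\,dW$ defined in the same way, put
\[
\Lambda(\tau)=\frac1a\Big[\frac12\int_0^aY_\tau^2\,dx-\int_0^aY_\tau\,dW+2\pi\tau\int_0^a\{K(0)+K(4\pi\tau x)\}\,dx\Big].
\]

\begin{theorem}\label{th:sub}
Let $0<c\le4/5$, and let $\hat\tau$ minimize $\CV(\tau n^{1/5})$ over $[u,v]$.
\begin{enumerate}
\item[(i)] If $c=4/5$, then $n^{4/5}L(\tau n^{1/5})\Rightarrow\Lambda(\tau)$ in $C[u,v]$.
\item[(ii)] If $c<4/5$, then $n^{2/5}N^{1/2}L(\tau n^{1/5})\Rightarrow-ZY_\tau(0)$ in $C[u,v]$, where $Z$ is standard normal and independent of $U$. Moreover,
\[
n^{2/5}\Big\{\frac{\hat f_{\hat\tau n^{1/5}}(0)}{f(0)}-1\Big\}\Rightarrow \one_{\{Z>0\}}\max_{u\le\tau\le v}Y_\tau(0)+\one_{\{Z<0\}}\min_{u\le\tau\le v}Y_\tau(0).
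\]
\item[(iii)] In both cases the limit process almost surely has a unique minimizer, and $\hat\tau$ converges to it in distribution. The support of its law is the whole interval $[u,v]$.
\end{enumerate}
\end{theorem}

Here $Y_\tau(0)$ is the limit of the normalized error of $\hat f_{\tau n^{1/5}}(0)$. So for $c<4/5$ the criterion asymptotically tosses a fair coin and reports either the largest or the smallest candidate estimate. Since $u$ and $v$ are arbitrary, (iii) also shows that for $c\le4/5$ a minimizer over $\mathcal M_n$, divided by $n^{1/5}$, cannot converge in probability to a positive constant. Together with Theorem~\ref{th:super}, this shows that $\hat m/\mo\to1$ fails for every $0<c<1$.

We now fix the notation for the proofs. Throughout, $n$ is large, $1\le m\le\sqrt n$, and $C$ does not depend on $n$, $m$ or the frequency indices. We write $\|\cdot\|_p$ for the $L^p$ norm and $|\cdot|$ for the Euclidean or Frobenius norm. The distance from $d$ to $n\mathbb Z$ is $|d|_n$. Put
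\[
H=n/m,\qquad \delta=m^{-2}+H^{-1/2},\qquad \eta=(1-c)/20,\qquad \av g_j=N^{-1}\sum_{j=1}^Ng_j .
\]
Always $\delta\ge n^{-2/5}$, and $\delta\asymp n^{-2/5}$ when $m\asymp n^{1/5}$. For a function $g$ of $m$ let $\partial g=m\,dg/dm$ and $\sz g=|g|+|\partial g|+|\partial^2g|$. Then $\sz{gh}\le C\sz g\sz h$. On an interval whose endpoints have a fixed ratio, for $p=0,1$,
\begin{equation}\label{eq:sob}
\sup|\partial^pg|\le C\int\sz g\frac{dm}m,\qquad |\partial^pg(m_1)-\partial^pg(m_2)|^2\le\Big|\log\frac{m_1}{m_2}\Big|\int\sz g^2\frac{dm}m .
\end{equation}

Let $y_0=0$. For $r\in\Zn\setminus\{0\}$ let $y_r=n^{-1/2}\sum_{t=1}^n\epsilon_t\epsilon_{t+r}$, with $t+r$ reduced modulo $n$ to $\{1,\dots,n\}$. Define
\[
\zeta_\ell=n^{-1/2}\sum_{r\in\Zn}y_r\cos r\omega_\ell=\frac1n\sum_{1\le s\ne t\le n}\epsilon_s\epsilon_t\cos(s-t)\omega_\ell,\qquad S_j=\sum_{\ell=1}^j\zeta_\ell .
\]
We decompose $\Delta_j=P_j+\rho_j$, where $P_j=B_j+V_j$ and
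\begin{equation}\label{eq:BV}
B_j=\sum_{\ell\in\Zn}w_{j-\ell}\frac{f_\ell}{f_j}-1,\qquad
V_j=\sum_{\ell\in\Zn}w_{j-\ell}\zeta_\ell=\frac2{\sqrt n}\sum_{1\le r\le m}k(r/m)y_r\cos r\omega_j .
\end{equation}
The $y_r$ with $1\le r<n/2$ are orthonormal, so
\begin{equation}\label{eq:EV}
\E V_j^2=\frac1n\sum_{0<|r|\le m}k^2(r/m)(1+\cos2r\omega_j).
\end{equation}
Let $\phi(x)=\log(1+x)-x/(1+x)$ and $\chi(x)=x^2/(1+x)$. The $j$th summand of $L$ is exactly $\phi(\Delta_j)-e_j\Delta_j+e_j\chi(\Delta_j)$. Hence
\begin{equation}\label{eq:L}
L=\av\{\tfrac12P_j^2-e_j\Delta_j+e_jP_j^2+T_j\},\qquad T_j=\phi(\Delta_j)-\tfrac12P_j^2+e_j\{\chi(\Delta_j)-P_j^2\}.
\end{equation}
We compare $L$ with
\begin{equation}\label{eq:Q}
Q=\av\{\tfrac12P_j^2-P_j\zeta_j+\E(V_j\zeta_j)\}\qquad\text{and}\qquad \mathcal R=\tfrac12(\kappa m/n+\av B_j^2).
\end{equation}
The theorems are proved first. The lemmas they use follow, and do not depend on them.

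\begin{proof}[Proof of Theorem \ref{th:mean}]
By Lemma~\ref{lem:smooth}(b) and (c), uniformly in $0\le j\le N$,
\[
\E\Delta_j^2=\E P_j^2+O(n^{-9/10}),\qquad n^{4/5}\E P_j^2=b^2\tau^{-4}+n^{4/5}\E V_j^2+o(1).
\]
Eq.(\ref{eq:EV}) gives $n^{4/5}\E V_0^2\to2\kappa\tau$, which proves (i). Comparing a sum with an integral gives
\begin{equation}\label{eq:cos}
\av\cos2r\omega_j=\sinc(4\pi rN/n)+O(|r|/n).
\end{equation}
For $c\le4/5$, the Riemann sum $n^{-1/5}\sum_{r\ne0}k^2(r/m)\sinc(4\pi rN/n)$ converges uniformly to $\tau\vartheta(\tau)$. For $c>4/5$ it is $O(n^{4/5}N^{-1}\log n)$. This proves (ii), and shows that $n^{4/5}\E Q=\frac12n^{4/5}\av\E P_j^2$ has the same limit.

For (iii) we show that the last three terms in Eq.(\ref{eq:L}) have expectation $o(n^{-4/5})$. Lemma~\ref{lem:smooth}(d) covers $\av e_jP_j^2$. Since $\Delta_j$ omits the frequencies $\pm j$, Lemma~\ref{lem:per} gives
\[
|\E e_j\Delta_j|\le|\E e_j|\,|\E\Delta_j|+C/n\le Cn^{-9/10}.
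\]
To treat $T_j$, drop the index $j$ and put $F=1+(1+\Delta)^{-1}$. For all $\Delta>-1$,
\begin{gather*}
|\phi(\Delta)|+|\chi(\Delta)|\le CF|\Delta|,\\
|\phi(\Delta)-\tfrac12\Delta^2|+|\chi(\Delta)-\Delta^2|\le CF\min(\Delta^2,|\Delta|^3)\le CF(|P|^3+\rho^2).
\end{gather*}
Therefore
\[
|T|\le C(1+I)\min\{F(|P|^3+|P\rho|+\rho^2),\;F|\Delta|+P^2\}.
\]
Take $I\le I'+I''$ from Lemma~\ref{lem:per}(b). Let $G=(1+I')F$ and $G^+=G\one_{\{G>n^\eta\}}$. By Lemma~\ref{lem:neg}, each moment of $G$ is bounded for large $n$, so $\|G^+\|_2\le C/n$. Since $F>2$ implies $|\Delta|<1$, we have $F|\Delta|\le n^\eta|\Delta|+G^+$. It follows that
\[
\E|T|\le Cn^\eta\,\E(|P|^3+|P\rho|+\rho^2)+C\|G^++I''\|_2\,\big\|n^\eta|\Delta|+G^++P^2\big\|_2\le Cn^{\eta-9/10}.
\]
This is $o(n^{-4/5})$, because $\eta<1/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:super}]
(i) Since $b\ne0$, we have $\delta^2\asymp\kappa m/n+b^2m^{-4}$. Lemmas~\ref{lem:smooth}(c) and \ref{lem:Q} show that $2\E Q/(\kappa m/n+b^2m^{-4})\to1$ uniformly on $\mathcal M_n$. Now use Lemmas~\ref{lem:Q} and \ref{lem:red}, together with $\delta\ge n^{-2/5}$, $H\ge\sqrt n$ and $4/5<c<1$. For some $\eta'>0$ they give
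\begin{align*}
\delta^{-2}\E[\one_{\Omega_n}\sz{L-\E Q}]
&\le C\{m^{-2}+n^{\eta-1/10}+(N/n)^{1/2}+n^{2/5}N^{-1/2}\}\\
&\le C(m^{-2}+n^{-\eta'}).
\end{align*}
Cover $\mathcal M_n$ by $[\sqrt n/2,\sqrt n\,]$ and the intervals $[2^i\underline m_n,2^{i+1}\underline m_n]$ that it contains. Applying Eq.(\ref{eq:sob}) on each interval and adding,
\[
\E\big[\one_{\Omega_n}\sup_{\mathcal M_n}\delta^{-2}|L-\E Q|\big]\le C(\underline m_n^{-2}+n^{-\eta'}\log n)\to0 .
\]
This is the first claim. The function $c_0$ has a unique minimum and tends to infinity at $0$ and $\infty$. Hence $\hat m/m_*\to1$ in probability. In the same way $\bar m/m_*\to1$.

(ii) Lemma~\ref{lem:smooth}(b) gives $\|\sz{\Delta_0}\|_2\le C\delta$. The first claim follows from Eq.(\ref{eq:sob}), since $\tilde m/\mo\to1$ in probability. The second then follows from Lemma~\ref{lem:lin}, since $\var Y_\tau(0)=2\kappa\tau$.

(iii) We linearize the first-order condition, as Hall and Marron (1987) do for density estimation. We have $\partial\mathcal R(\bar m)=0$, and $\partial L(\hat m)=0$ with probability tending to one. By Lemma~\ref{lem:Q} and Eq.(\ref{eq:sob}), the values of $\partial(Q-\E Q)$ at $\hat m$ and $m_*$ differ by $o_p(n^{-2/5}N^{-1/2})$. Also $N^{-1}\log n=o(n^{-2/5}N^{-1/2})$. So Lemmas~\ref{lem:Q} and \ref{lem:red} yield
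\[
\partial\mathcal R(\hat m)-\partial\mathcal R(\bar m)=-\partial(Q-\E Q)(m_*)+o_p(n^{-2/5}N^{-1/2}).
\]
If $m\sim m_*$, then Lemma~\ref{lem:smooth}(c) gives
\[
\partial^2\mathcal R(m)\sim\tfrac12(\kappa m_*/n+16b^2m_*^{-4})=\tfrac52\kappa m_*/n .
\]
The mean value theorem in $\log m$ and Lemma~\ref{lem:quad} prove (iii).

(iv) By Lemma~\ref{lem:smooth}(c), the equation $\partial\mathcal R(\bar m)=0$ reads $\kappa\bar m^5/(4n)=\av b(\omega_j)^2+O(n^{-1/5})$. The function $b(\cdot)$ is now even and $C^2$, so
\[
\av b(\omega_j)^2=b^2+\{\tfrac13b\,b''(0)+o(1)\}(2\pi N/n)^2 .
\]
Thus $\log(\bar m/m_*)$ equals the second term in (iv) plus $O(n^{-1/5})$. The latter error can be absorbed in $\xi_n$, because $(Nm_*/n)^{1/2}=o(n^{1/10})$. Since $\tilde m/\mo=\hat m/m_*$, the result follows from (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sub}]
By Lemma~\ref{lem:red} we may replace $L$ by $Q$. The processes $n^{2/5}N^{1/2}(Q-\E Q)$ and $n^{2/5}\Delta_0$ are tight in $C[u,v]$, by Eq.(\ref{eq:sob}) and Lemmas~\ref{lem:smooth} and \ref{lem:Q}. We have seen that $n^{4/5}\E Q$ converges uniformly. It therefore suffices to find the finite-dimensional limits. For $0\le i<i'\le N$, summation by parts and Lemmas~\ref{lem:per}(c) and \ref{lem:smooth}(b) give
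\begin{equation}\label{eq:abel}
\E\Big|\sum_{i<j\le i'}(P_j-P_i)\zeta_j\Big|\le\sum_{i\le j<i'}\|P_{j+1}-P_j\|_2\|S_{i'}-S_j\|_2\le C\delta H^{-1}(i'-i)^{3/2}.
\end{equation}

Let $c=4/5$. Divide the summation range at the points $\lfloor iN/p\rfloor$, $0\le i\le p$, and replace $P_j$ on each block by its value at the left endpoint. By Eq.(\ref{eq:abel}) and Lemma~\ref{lem:smooth}(b), this changes $n^{4/5}\av(\frac12P_j^2-P_j\zeta_j)$ by at most $Cp^{-1/2}$ in $L^1$. For fixed $p$, Lemma~\ref{lem:lin} shows that the resulting expression converges in law, jointly for finitely many $\tau$, to the Riemann--Stieltjes sum for $a^{-1}(\frac12\int_0^aY_\tau^2dx-\int_0^aY_\tau dW)$. These sums converge pathwise as $p\to\infty$, since $Y_\tau$ is smooth and $W$ is continuous. Finally $\E V_j\zeta_j=w_0+w_{2j}-2/n$, and Eq.(\ref{eq:w}) gives the last term of $\Lambda$. This proves (i).

Let $c<4/5$, so that $N/H\to0$. Both $\av P_j^2$ and $\av\E V_j\zeta_j$ are $O_p(n^{-4/5})$. By Eq.(\ref{eq:abel}) with $i=0$ and $i'=N$,
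\[
n^{2/5}N^{1/2}Q=-(n^{2/5}P_0)(N^{-1/2}S_N)+o_p(1).
\]
Lemma~\ref{lem:lin} now gives the joint convergence of $(n^{2/5}N^{1/2}L,\;n^{2/5}\Delta_0)$ to $(-ZY_\tau(0),\;Y_\tau(0))$.

The location of the minimum is continuous at every function in $C[u,v]$ that has a unique minimizer. So Lemma~\ref{lem:supp} and the continuous mapping theorem give (iii) and the second claim in (ii).
\end{proof}

The first lemma collects facts about the periodogram. Its last inequality controls polynomials of degree four in the innovations without requiring eight moments.

\begin{lemma}\label{lem:per}
The following hold uniformly in $j,\ell\in\Zn$.
\begin{enumerate}
\item[(a)] $I_\ell=f_\ell(1+\zeta_\ell)+R_\ell$ with $\|R_\ell\|_2\le Cn^{-1/2}$.
\item[(b)] $I_\ell\le I'_\ell+I''_\ell$ for nonnegative variables with $\|I'_\ell\|_p\le C_p$ for every $p$ and $\|I''_\ell\|_2\le Cn^{-1/2}$. Also $|\cov(I_j,I_\ell)|\le C/n$ if $\ell\ne\pm j$.
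\item[(c)] $\E\zeta_\ell=0$ and $\E\zeta_j\zeta_\ell=\one_{\{j=\ell\}}+\one_{\{j=-\ell\}}-2/n$. For nonrandom real vectors $\alpha$ and matrices $A$,
\[
\|\alpha^\top y\|_4+\|\alpha^\top\zeta\|_4\le C|\alpha|,\qquad \var(\zeta^\top A\zeta)\le C|A|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under our conditions on $\beta_j$ and $\epsilon_t$, Theorem 10.3.1 of Brockwell and Davis (1991) states that $I_\ell-f_\ell\, n^{-1}|\sum_{t=1}^n\epsilon_te^{-it\omega_\ell}|^2$ has second moment $O(1/n)$, uniformly in $\ell$. The factor multiplying $f_\ell$ is $\zeta_\ell+n^{-1}\sum_t\epsilon_t^2$, and $\|n^{-1}\sum_t\epsilon_t^2-1\|_2\le Cn^{-1/2}$.

(b) Write $I_\ell=|d_\ell|^2$, where $d_\ell=(2\pi n)^{-1/2}\sum_{t=1}^nX_te^{-it\omega_\ell}=\sum_{t\le n}\alpha_{\ell t}\epsilon_t$. Here $|\alpha_{\ell t}|\le Cn^{-1/2}$ and $\sum_t|\alpha_{\ell t}|^2\le C$. Let $\epsilon'_t$ be $\epsilon_t\one_{\{|\epsilon_t|\le\sqrt n\}}$ minus its mean, let $\epsilon''_t=\epsilon_t-\epsilon_t'$, and split $d_\ell=d'_\ell+d''_\ell$ accordingly. The summands of $d'_\ell$ are bounded by $C$, so Rosenthal's inequality bounds all its moments. Also
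\[
\E|d''_\ell|^4\le C(\E\epsilon_1''^{\,2})^2+C\sum_t|\alpha_{\ell t}|^4\le C/n .
\]
Take $I'_\ell=2|d'_\ell|^2$ and $I''_\ell=2|d''_\ell|^2$. Next,
\[
\cov(I_j,I_\ell)=|\E d_jd_\ell|^2+|\E d_j\bar d_\ell|^2+(\E\epsilon_1^4-3)\sum_t|\alpha_{jt}\alpha_{\ell t}|^2 .
\]
If $\ell\ne\pm j$, then $e^{it(\omega_j\pm\omega_\ell)}$ sums to zero over a full period. Grouping terms by lag bounds both expectations by $Cn^{-1}\sum_r|r\gamma_r|$. The last term is $O(1/n)$.

(c) For $r,s\ne0$ we have $\E y_ry_s=\one_{\{r=s\}}+\one_{\{r=-s\}}$, which gives the covariance of $\zeta$. Two applications of Burkholder's and Minkowski's inequalities give
\begin{equation}\label{eq:burk}
\Big\|\sum_{s<t}a_{st}\epsilon_s\epsilon_t\Big\|_4^2\le C\sum_t\Big\|\sum_{s<t}a_{st}\epsilon_s\Big\|_4^2\le C\sum_{s<t}a_{st}^2 .
\end{equation}
This bounds $\|\alpha^\top y\|_4$. The matrix $(n^{-1/2}\cos r\omega_\ell)$ taking $y$ to $\zeta$ has operator norm at most one. So the bound for $\alpha^\top\zeta$ follows, and it remains to prove $\var(y^\top Ay)\le C|A|^2$.

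The covariance matrix of $y$ has operator norm at most $2$, so products of covariances contribute at most $8|A|^2$ to this variance. The rest is $\sum A_{rs}A_{r's'}\Gamma_{rs,r's'}$, summed over nonzero indices, where
\[
\Gamma_{rs,r's'}=n^{-2}\sum_{t_1,\dots,t_4}\cum(\epsilon_{t_1}\epsilon_{t_1+r},\,\epsilon_{t_2}\epsilon_{t_2+s},\,\epsilon_{t_3}\epsilon_{t_3+r'},\,\epsilon_{t_4}\epsilon_{t_4+s'}).
\]
Regard the four products as the edges of a loopless multigraph. Every degree is at most four, so the cumulants are bounded. A cumulant vanishes unless the graph is connected and has no vertex of degree one. Connectedness leaves $O(n)$ choices of $(t_1,\dots,t_4)$, so $|\Gamma_{rs,r's'}|\le C/n$.

Such a graph has no bridge. Otherwise each side of the bridge would contain a cycle, and there would be at least five edges. Hence the fourth edge lies on a cycle, and $s'\equiv\sigma_1r+\sigma_2s+\sigma_3r'$ modulo $n$ for some $\sigma_i\in\{0,\pm1\}$. Each row of the symmetric matrix $\Gamma$ thus has at most $27n$ nonzero entries. Its absolute row sums are bounded, and therefore so is its operator norm.
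\end{proof}

\begin{lemma}\label{lem:smooth}
The following hold uniformly in $0\le j\le N$ and $1\le m\le\sqrt n$.
\begin{enumerate}
\item[(a)] $\sz{w_d}\le CH^{-1}(1+|d|_n/H)^{-2}$.
\item[(b)] $\sz{B_j}\le Cm^{-2}$, \ $\|\sz{V_j}\|_4\le CH^{-1/2}$, \ $\|\sz{P_{j+1}-P_j}\|_4\le C\delta/H$, \ $\|\sz{\rho_j}\|_2\le Cn^{-1/2}$.
\item[(c)] For $p=0,1,2$, $m^2\partial^pB_j=(-2)^pb(\omega_j)+o(1)$ as $m\to\infty$. The error is $O(1/m)$ if $\sum_r|r|^3|\gamma_r|<\infty$.
\item[(d)] $\E\sz{\av e_jP_j^2}\le C\delta^2(N^{-1/2}+N^{1/2}/H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying $\partial$ to the first form in Eq.(\ref{eq:w}) replaces $K$ by $(\omega K)'$. The functions $K,K',K''$ are $O\{(1+|\omega|)^{-4}\}$. So $K$ and its first two replacements are $O\{(1+|\omega|)^{-2}\}$, which gives (a).

The second form in Eq.(\ref{eq:w}) gives
\[
f_jB_j=\frac1{2\pi}\sum_{r\in\mathbb Z}\{k(|r|_n/m)-1\}\gamma_r\cos r\omega_j .
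\]
Put $x=|r|/m$. For $p\le2$, the quantity $\partial^p\{k(|r|_n/m)-1\}$ is $O\{\min(1,x^2)\}$, and it equals $-6(-2)^px^2+O\{\min(x^2,x^3)\}$. This gives the bound on $B_j$ and, by dominated convergence, (c). Next use $|\cos r\omega_{j+1}-\cos r\omega_j|\le2\pi|r|/n$, $\min(1,x^2)\le x$ and $|f_{j+1}-f_j|\le C/n$. They give $\sz{B_{j+1}-B_j}\le C/(nm)=Cm^{-2}/H$. The corresponding bounds for $V_j$ and $V_{j+1}-V_j$ follow from Eq.(\ref{eq:BV}) and Lemma~\ref{lem:per}(c).

Let $D_j=\{0,j,-j\}$ and $\theta_{j\ell}=(f_\ell/f_j)\one_{\{\ell\notin D_j\}}$. By Lemma~\ref{lem:per}(a), $\rho_j=\rho_{1j}+\rho_{2j}-\rho_{3j}$, where
\begin{equation}\label{eq:rho}
\rho_{1j}=\sum_\ell w_{j-\ell}(\theta_{j\ell}-1)\zeta_\ell,\qquad
\rho_{2j}=\sum_{\ell\notin D_j}w_{j-\ell}\frac{R_\ell}{f_j},\qquad
\rho_{3j}=\sum_{\ell\in D_j}w_{j-\ell}\frac{f_\ell}{f_j}.
\end{equation}
Since $f$ is Lipschitz and $\sqrt n\le H\le n$, part (a) gives
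\begin{equation}\label{eq:theta}
\sum_\ell\sz{w_{j-\ell}}^2(\theta_{j\ell}-1)^2\le C(Hn^{-2}+H^{-2})\le C/n .
\end{equation}
It also gives $\sum_d\sz{w_d}\le C$ and $\sz{\rho_{3j}}\le C/H\le Cn^{-1/2}$. These bounds complete (b).

For (d), Lemma~\ref{lem:per} gives $\|\sum_{j=1}^ie_j\|_2\le CN^{1/2}$ for $i\le N$. By (b), $\|\sz{P_N^2}\|_2\le C\delta^2$ and $\|\sz{P_{j+1}^2-P_j^2}\|_2\le C\delta^2/H$. Sum by parts and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:Q}
$\sz{\E Q-\mathcal R}\le CN^{-1}\log n$ and $\|\sz{Q-\E Q}\|_2\le C\delta N^{-1/2}$.
\end{lemma}

\begin{proof}
We have $2(\E Q-\mathcal R)=\av\E V_j^2-\kappa m/n$. For $p\le2$, $\partial^pk^2(r/m)$ is a compactly supported Lipschitz function of $r/m$ with integral $\kappa$. Its sum over $r\ne0$ is therefore $\kappa m+O(1)$. By Eq.(\ref{eq:cos}), the cosine terms in Eq.(\ref{eq:EV}) contribute $O(N^{-1}\log n)$. This proves the first bound.

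Let $\sW=(w_{j-\ell})$ and let $\sI$ be the identity matrix. Let $\Pi$ project onto the coordinates $1,\dots,N$, and let the vector $\mathsf b$ have entries $B_j$ on these coordinates and zero elsewhere. Writing $[\xi]^\circ=\xi-\E\xi$, we have
\begin{equation}\label{eq:mat}
N(Q-\E Q)=\mathsf b^\top(\sW-\sI)\zeta+[\zeta^\top(\tfrac12\sW\Pi\sW-\sW\Pi)\zeta]^\circ .
\end{equation}
By Lemma~\ref{lem:smooth}, for $p\le2$ the matrix $\partial^p\sW$ has bounded operator norm, $|(\partial^p\sW)\Pi|\le C(N/H)^{1/2}$ and $|\partial^p\mathsf b|\le Cm^{-2}N^{1/2}$. Now apply Lemma~\ref{lem:per}(c).
\end{proof}

\begin{lemma}\label{lem:red}
Let $0<c<1$. There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which $L$ is $C^2$ on $\mathcal M_n$, and such that for $m\in\mathcal M_n$
\[
\E[\one_{\Omega_n}\sz{L-Q}]\le C\big\{m^{-6}+n^\eta(H^{-3/2}+\delta n^{-1/2})+(nN)^{-1/2}+\delta^2(N^{-1/2}+N^{1/2}/H)\big\}.
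\]
In particular, $|L-Q|+|\partial(L-Q)|=o_p(n^{-2/5}N^{-1/2})$ uniformly on $[un^{1/5},vn^{1/5}]$.
\end{lemma}

\begin{proof}
Let $\Omega_n$ be the event that $|e_j|\le n^\eta$ and $|\Delta_j|\le1/2$ for all $1\le j\le N$ and $m\in\mathcal M_n$. By Lemma~\ref{lem:per}(b) and Markov's inequality, the first condition fails with probability $O(N/n)$. On an interval $[M,2M]\subset\mathcal M_n$, Eq.(\ref{eq:sob}) and Lemma~\ref{lem:smooth}(b) give $\E\sup V_j^4+\E\sup\rho_j^2\le C/n$. Also $B_j\to0$ uniformly on $\mathcal M_n$. A union bound over $j$ and $O(\log n)$ intervals gives $\mathbb P(\Omega_n^c)\le CNn^{-1}\log n\to0$.

By Eqs.(\ref{eq:L}), (\ref{eq:Q}) and (\ref{eq:rho}), and since $e_j=\zeta_j+R_j/f_j$,
\[
L-Q=\av T_j+\av e_jP_j^2-\av\frac{R_j\Delta_j}{f_j}-\av\{\rho_{1j}\zeta_j+\E V_j\zeta_j\}+\av\rho_{3j}\zeta_j-\av\rho_{2j}\zeta_j .
\]
We bound the six terms, each together with its first two derivatives.

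The functions $\phi(x)-x^2/2$ and $\chi(x)-x^2$ are smooth on $[-1/2,1/2]$ and vanish to third order at zero. If $g$ is either of them, then on $\Omega_n$
\[
\sz{g(\Delta_j)}\le C|\Delta_j|\sz{\Delta_j}^2\le C(\sz{P_j}^3+\sz{\rho_j}^2).
\]
The last step follows by considering which of $\sz{P_j}$ and $\sz{\rho_j}$ is larger. Hence, on $\Omega_n$,
\[
\sz{T_j}\le C(1+|e_j|)m^{-6}+Cn^\eta(\sz{V_j}^3+\sz{P_j}\sz{\rho_j}+\sz{\rho_j}^2).
\]
The right side has expectation at most $C\{m^{-6}+n^\eta(H^{-3/2}+\delta n^{-1/2})\}$.

The second term is covered by Lemma~\ref{lem:smooth}(d). The third is $O(\delta n^{-1/2})$ in $L^1$ by the Cauchy--Schwarz inequality.

The fourth term has mean $-2n^{-1}\av\sum_\ell w_{j-\ell}\theta_{j\ell}=O(1/n)$, because $\theta_{j,\pm j}=0$. By Lemma~\ref{lem:per}(c) and Eq.(\ref{eq:theta}), its standard deviation is $O\{(nN)^{-1/2}\}$. The fifth term has the same bound in $L^2$, since $\rho_{3j}$ is nonrandom.

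In the sixth term, sum over $j$ first and then apply the Cauchy--Schwarz inequality:
\[
\E\sz{\av\rho_{2j}\zeta_j}\le\frac{C}{N\sqrt n}\sum_{\ell\in\Zn}\Big(\sum_{j=1}^N\sz{w_{j-\ell}}^2\Big)^{1/2}.
\]
Split $\{1,\dots,N\}$ into $O(1+N/H)$ intervals of at most $\min(N,H)$ points. An interval starting at $i$ contributes at most $C\min(N,H)^{1/2}H^{-1}(1+|\ell-i|_n/H)^{-2}$ to the square root. The sum over $\ell$ is thus at most $C(N^{1/2}+NH^{-1/2})$. So the sixth term is $O\{(nN)^{-1/2}+\delta n^{-1/2}\}$ in $L^1$.

For $m\asymp n^{1/5}$, the stated bound multiplied by $n^{2/5}N^{1/2}$ is $O(n^{\eta-(1-c)/2}+n^{-1/10})$, which tends to zero. Eq.(\ref{eq:sob}) gives the last claim.
\end{proof}

\begin{lemma}\label{lem:neg}
If $\epsilon_t$ has a bounded density, then for each $p>0$ and all large $n$, $\E(1+\Delta_j)^{-p}\le C_p$ uniformly in $1\le j\le N$ and $un^{1/5}\le m\le vn^{1/5}$.
\end{lemma}

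\begin{proof}
Let $D=\lfloor H\rfloor$. Let $\xi\in\mathbb R^{2D}$ consist of the real and imaginary parts of $d_{j+1},\dots,d_{j+D}$. Since $K\ge0$, and $K>0$ on $[0,2\pi]$, Eq.(\ref{eq:w}) gives $1+\Delta_j\ge|\xi|^2/(CD)$. The sine and cosine vectors involved are orthogonal, so all eigenvalues of $\cov(\xi)$ are at least $\frac12\min f$.

We use Theorem 1.1 of Rudelson and Vershynin (2015). It states that if a random vector has finitely many independent coordinates with densities bounded by $M$, then its orthogonal projection on any $q$-dimensional subspace has density at most $(C_0M)^q$, with $C_0$ an absolute constant. Write $\xi=\xi'+\xi''$, where $\xi'$ collects finitely many innovations, enough that all eigenvalues of $\cov(\xi')$ exceed $\frac14\min f$. After standardization $\xi'$ is such a projection, so its density is at most $C^D$. The same holds for $\xi$, because $\xi''$ is independent of $\xi'$.

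A ball of radius $(tD)^{1/2}$ in $\mathbb R^{2D}$ has volume $(\pi tD)^D/D!\le(\pi et)^D$. Therefore $\mathbb P(1+\Delta_j\le t)\le(Ct)^D$ for all $t>0$. Since $D\to\infty$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $m=\tau n^{1/5}$, $0\le j\le N$ and $j/n^{4/5}\to x<\infty$. Jointly for finitely many such pairs $(\tau,j)$,
\[
(n^{2/5}P_j,\;n^{-2/5}S_j)\Rightarrow(Y_\tau(x),\;W(x)).
\]
If $c<4/5$, this holds jointly with $N^{-1/2}S_N\Rightarrow Z$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:smooth}(c) gives $n^{2/5}B_j\to b\tau^{-2}$. By Eq.(\ref{eq:BV}) and Lemma~\ref{lem:per}(c),
\begin{align*}
\E V_j(m)V_{j'}(m')&=\frac4n\sum_{r\ge1}k(r/m)k(r/m')\cos r\omega_j\cos r\omega_{j'},\\
\E V_jS_{j'}&=\frac4n\sum_{r\ge1}k(r/m)\cos r\omega_j\sum_{\ell=1}^{j'}\cos r\omega_\ell,\qquad \E S_jS_{j'}=\min(j,j')-\frac{2jj'}n .
\end{align*}
After normalization, these converge to the covariances of $(Y,W)$; the first two are Riemann sums in $s=r/n^{1/5}$. If $c<4/5$, then $n^{2/5}N^{-1/2}\E V_jS_N=O(N^{1/2}n^{-2/5})\to0$.

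Any fixed linear combination of the centered, normalized variables has the form $\sum_\ell\alpha_\ell\zeta_\ell$ with $\max|\alpha_\ell|\to0$. This is a quadratic form in $\epsilon_1,\dots,\epsilon_n$. Its matrix is symmetric and circulant, with zero diagonal and eigenvalues at most $2\max|\alpha_\ell|$ in modulus. By de Jong (1987, Theorem 5.2), a quadratic form with zero diagonal in standardized iid variables is asymptotically normal if its largest absolute eigenvalue is negligible relative to its standard deviation. This applies when the limiting variance is positive. Otherwise the combination tends to zero in $L^2$.
\end{proof}

\begin{lemma}\label{lem:quad}
If $c>4/5$ and $m=\tau n^{1/5}$, then $(nN/m)^{1/2}\,\partial(Q-\E Q)\Rightarrow\mathcal N(0,2\int_{\mathbb R}\psi^2)$.
\end{lemma}

\begin{proof}
Put $\lambda=(N/H)^{1/2}$, which tends to infinity. We need the limit of the derivative of Eq.(\ref{eq:mat}) divided by $\lambda$.

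Consider the linear part. Let $\iota$ be the indicator vector of $\{1,\dots,N\}$. By Lemma~\ref{lem:smooth}(c), $|\partial^p\mathsf b-(-2)^pbm^{-2}\iota|=o(m^{-2}N^{1/2})=o(\lambda)$. Since $\sum_dw_d=1$ and $\sum_d\partial w_d=0$,
\[
|(\sW-\sI)\iota|+|(\partial\sW)\iota|\le\sum_d\sz{w_d}(2|d|_n)^{1/2}\le CH^{1/2}=o(N^{1/2}).
\]
So the derivative of the linear part is $o_p(\lambda)$.

The derivative of the quadratic part is $[\zeta^\top\sM\zeta]^\circ$, where $\sM=(\partial\sW)\Pi(\sW-\sI)$ and $|\sM|\le C\lambda$. For $p=0,1$,
\begin{equation}\label{eq:comm}
|(\partial^p\sW)\Pi-\Pi\,\partial^p\sW|^2\le2\sum_d|d|_n\sz{w_d}^2\le C .
\end{equation}
Let $\sT$ be the orthogonal projection onto the span of the vectors $(e^{ir\omega_\ell})_\ell$ with $|r|\le m$. Both $\sW$ and $\partial\sW$ annihilate $\sI-\sT$ on either side. So Eq.(\ref{eq:comm}) gives $|\sM-\sT\sM\sT|\le C$. By Lemma~\ref{lem:per}(c), a change of bounded Frobenius norm does not affect the limit. Moreover
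\[
\lambda^{-1}\zeta^\top\sT\sM\sT\zeta=\mathbf y^\top A\mathbf y,\qquad \mathbf y=(y_1,\dots,y_{\lfloor m\rfloor})^\top,
\]
with $A$ symmetric and $|A|\le C$. We next replace $\mathbf y$ by a standard normal vector, using blocks and Lindeberg's method. This leaves the mean $\operatorname{tr}A$ unchanged.

Take $q=\lfloor n^{1/3}\rfloor$ disjoint time blocks of length $l=\lfloor n/q\rfloor$. Let $\mathbf v_i$ have $r$th coordinate $\{q(l-r)\}^{-1/2}\sum_t\epsilon_t\epsilon_{t+r}$, summed over pairs inside block $i$. The $\mathbf v_i$ are iid and centered, with covariance $\sI/q$. Let $\mathbf y'=\sum_i\mathbf v_i$. Then $\E(y_r-y'_r)^2=2-2\{q(l-r)/n\}^{1/2}\le Cqm/n$, so
\[
\E|\mathbf y^\top A\mathbf y-\mathbf y'^\top A\mathbf y'|\le\big\||\mathbf y-\mathbf y'|\big\|_2\,\big\||A(\mathbf y+\mathbf y')|\big\|_2\le C(qm^2/n)^{1/2}\to0 .
\]
Replace the $\mathbf v_i$ one at a time by independent $\mathcal N(0,\sI/q)$ vectors. At a given step let $\mathbf v$ be either version of the current summand, and let $\mathbf s$ be the sum of the others. Adding $\mathbf v$ to $\mathbf s$ increases the quadratic form by $\alpha+\beta$, where $\alpha=2\mathbf s^\top A\mathbf v$ and $\beta=\mathbf v^\top A\mathbf v$. Eq.(\ref{eq:burk}) and Minkowski's inequality give
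\[
\big\||A\mathbf s|\big\|_4\le C,\qquad \|\alpha\|_4\le Cq^{-1/2},\qquad \|\beta\|_2\le\big\||\mathbf v|\big\|_4\big\||A\mathbf v|\big\|_4\le Cm^{1/2}/q .
\]
Now
\[
|e^{i(\alpha+\beta)}-(1+i\alpha+i\beta-\alpha^2/2)|\le C(|\alpha|^3+|\alpha\beta|+\beta^2),
\]
and the polynomial has the same conditional mean given $\mathbf s$ for both versions of $\mathbf v$. Over all $q$ steps, $\E\exp(i\mathbf y'^\top A\mathbf y')$ therefore changes by $O\{(m/q)^{1/2}\}=o(1)$. The same holds for any fixed multiple of $A$, so the characteristic functions have the same limit.

Let $\zeta^G$ be centered Gaussian with covariance $\one_{\{j=\ell\}}+\one_{\{j=-\ell\}}$. The variables $n^{-1/2}\sum_\ell\zeta^G_\ell\cos r\omega_\ell$, $1\le r\le m$, are iid standard normal, and $\sM$ annihilates constant vectors on both sides. The replacement thus amounts to using $\zeta^G$ in place of $\zeta$.

Put $\Psi=(\partial\sW)(\sW-\sI)$, a symmetric circulant matrix with eigenvalues $\psi(|r|_n/m)$. By Eq.(\ref{eq:comm}), the matrices $\sT\sM\sT$, $\Pi\Psi$ and $\Pi\Psi\Pi$ differ by $O(1)$ in Frobenius norm. We may therefore use $\Pi\Psi\Pi$. Its operator norm is bounded, and
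\[
|\Pi\Psi\Pi|^2\sim|\Pi\Psi|^2=\frac Nn\sum_{|r|\le m}\psi^2(r/m)\sim\lambda^2\int_{\mathbb R}\psi^2 .
\]
The variables $\zeta_1^G,\dots,\zeta_N^G$ are iid standard normal. Diagonalization and Lyapunov's theorem finish the proof.
\end{proof}

\begin{lemma}\label{lem:supp}
Each of the processes $\Lambda(\tau)$ and $-ZY_\tau(0)$ almost surely has a unique minimizer on $[u,v]$. The law of this minimizer has support $[u,v]$.
\end{lemma}

\begin{proof}
Condition the first process on $\mathcal G=\sigma\{U(s):s\le v\}$ and the second on $Z$. Since $Y$ is $\mathcal G$-measurable, both become continuous Gaussian processes. We claim that, outside a single null event, their integrals against every nonzero finite signed measure $\nu$ on $[u,v]$ have positive conditional variance.

The claim implies the lemma. A continuous Gaussian process on a compact interval whose increments all have positive variance almost surely has a unique minimizer (Kim and Pollard, 1990, Lemma 2.6). The support of a Gaussian measure on $C[u,v]$ is a closed affine subspace (Bogachev, 1998, Theorem 3.6.1). By the claim and the Hahn--Banach theorem, it is all of $C[u,v]$. Hence the minimizer falls in any open subinterval with positive probability.

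To prove the claim, put $g_\nu(s)=\int k(s/\tau)\,d\nu(\tau)$. For $p=0,1,\dots$,
\[
\int_0^\infty s^pg_\nu(s)\,ds=\int_0^1s^pk(s)\,ds\int\tau^{p+1}d\nu(\tau).
\]
By the Weierstrass theorem, $g_\nu$ is not identically zero. For the second process the conditional variance is $4Z^2\int_0^\infty g_\nu^2$, which is positive when $Z\ne0$.

For the first process let $Y_\nu=\int Y_\tau\,d\nu(\tau)$. The conditional variance is
\[
a^{-2}\int_v^\infty\{\mathcal C(Y_\nu\one_{[0,a]})(s)\}^2\,ds .
\]
Suppose it is zero. The cosine transform of a compactly supported function is entire, so it vanishes identically and $Y_\nu=0$ on $[0,a]$. Since $Y_\nu$ is entire too, $Y_\nu\equiv0$. For $h\in C_c^\infty(0,\infty)$, cosine inversion and $h(0)=0$ give
\[
0=\int_0^\infty Y_\nu(x)\,\mathcal Ch(x)\,dx=-\int_0^\infty U(s)(g_\nu h)'(s)\,ds .
\]
Thus $U$ is constant on any interval on which $g_\nu\ne0$. Almost surely a Brownian path is constant on no interval, and this event does not depend on $\nu$.
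\end{proof}

\end{document}
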